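# Differentially Private Sliced Inverse Regression: A Short Proof of the High-Dimensional Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction is often applied to sensitive data, so the accuracy of its private versions matters. Xia, Zhang and Cai proposed a differentially private algorithm for sparse sliced inverse regression, and their main theorem bounds its error in high dimensions. We give a short, self-contained proof of that theorem. Each iterate is compared directly with the population solution, so no oracle estimator, eigenspace perturbation theory or Hessian is needed. The proof also improves the statistical error by a factor of the eigen-gap. Finally, we show that the accompanying minimax lower bound cannot hold as printed, and we prove a capped version of it.

*Keywords:* sliced inverse regression, differential privacy, hard thresholding.

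## 1 Introduction

### 1.1 Sufficient Dimension Reduction

A response $Y$ often depends on covariates $x\in\mathbb R^p$ only through a few linear combinations $B^\top x$. Sliced inverse regression (SIR; Li, 1991) estimates $\operatorname{span}(B)$ from the means of $x$ within slices of the range of $Y$. With $s$ active covariates, eigen-gap $\lambda$ and sample size $n$, the non-private minimax rate for single index models is $s\log(ep/s)/(n\lambda)$ (Lin et al., 2021).

### 1.2 Differential Privacy

An algorithm is $(\varepsilon,\delta)$-differentially private (DP) if replacing one record raises the probability $q$ of any output event to at most $e^\varepsilon q+\delta$ (Dwork et al., 2006). Sparse private estimators commonly alternate gradient steps with *peeling*, a noisy selection of the largest coordinates (Dwork et al., 2021; Cai et al., 2021).

### 1.3 Related Work and Our Contributions

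Private SIR was studied by He et al. (2023), Hu et al. (2023), and Xia, Zhang and Cai (2024), whom we cite as XZC. Our subject is Theorem 5 of XZC, the convergence of their sparse algorithm, which they call the main theorem in their appendix. We know of no proof other than theirs. It follows Gao and Ma (2023) and uses four tools: sample eigenvectors on every small support, perturbation theory for matrix pairs, bounds on the Hessian of a quartic, and a nuclear norm calculation for thresholding.

Our proof uses none of these. It has three ingredients.

1. One union bound shows that the sample gradient is close to the population gradient on all small supports.
2. The population step contracts, by the Eckart–Young theorem and an identity for quartic polynomials in one variable.
3. Peeling barely increases the distance to a sparse target, by the pigeonhole principle.

Several of these ideas have precedents. Comparing a sample iteration with a contracting population iteration is the method of Balakrishnan et al. (2017), used with sparsity by Wang et al. (2015) and with privacy by Zhang and Zhang (2021). Cai et al. (2026) also center their analysis of private thresholding at the truth. The contraction is obtained through a regularity condition, as in Candès et al. (2015) and Zheng and Lafferty (2015). Inequality (C.3) is a version of Lemma 5.4 of Tu et al. (2016). Applying Eckart–Young to a matrix with an inflated tail also appears in Kang et al. (2026, Lemma B.2). The benefit of keeping more than $s$ coordinates is known from Jain et al. (2014) and Shen and Li (2018). Everything we use is proved here, apart from three textbook facts stated in Appendix D.

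### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The identity is $\mathbf I$, and $P_X$ is the orthogonal projection onto $\operatorname{span}(X)$. The matrix $Z_J$ is $Z$ with the rows outside $J$ set to zero. The map $\Pi_R$ clips each entry to $[-R,R]$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that do not depend on $n,p,s,\lambda,\varepsilon,\delta$.

## 2 Preliminaries

### 2.1 Sliced Inverse Regression

We observe $n\ge3$ independent copies of $(x,Y)$, where $\mathbb Ex=0$ and $\operatorname{Cov}(x)=\Sigma$. The model states that $Y$ is independent of $x$ given $B^\top x$, for some $B\in\mathbb R^{p\times k}$ of rank $k$. For slices $I_1,\dots,I_H$, put $1_h=1\{Y\in I_h\}$ and
$$p_h=\mathbb E1_h,\qquad u_h=\mathbb E(x1_h),\qquad M=\sum_{h=1}^H\frac{u_hu_h^\top}{p_h},\qquad K=\Sigma^{-1/2}M\Sigma^{-1/2}.$$
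The integers $k<H$ are fixed. The loss is $L(X,B)=\|P_X-P_B\|^2$, which is at most $2k$.

### 2.2 Private Estimation of Slices

For a categorical response the slices are fixed in advance. For a continuous response in $[-1,1]$, XZC use a private histogram (Wasserman and Zhou, 2010). The counts $b_j$ in $m$ equal bins are replaced by $\tilde b_j=\max(b_j+\xi_j,0)$, where the $\xi_j$ are independent Laplace variables of scale $2/\varepsilon$. After normalization, these counts define a piecewise linear distribution function $\hat F$.

The estimated cutoffs are $\hat q_h=\inf\{y:\hat F(y)\ge h/H\}$ for $0<h<H$. The true cutoff $q_h$ is the first bin edge at which the distribution function $F$ of $Y$ is at least $h/H$.

## 3 DP-SIR in High Dimensions

### 3.1 Minimax Lower Bound

Let $\mathcal P$ be the class of models in Section 2.1 with sub-Gaussian $x$, well-conditioned $\Sigma$, at most $s$ nonzero rows in $B$, and $\lambda\le\lambda_k(K)\le\lambda_1(K)\le\kappa\lambda$. For $s\log p\lesssim n\varepsilon\lambda$, $\varepsilon<1$ and small $\delta$, Theorem 4 of XZC asserts that the private minimax risk over $\mathcal P$ is at least of order
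$$\frac{s\log p}{\lambda^2n}+\frac{s^2\log^2p}{\lambda^2n^2\varepsilon^2}.\tag{3.1}$$
This cannot hold as printed. If $s\log p\asymp n^{1/2}$, $\lambda=n^{-1/3}$ and $\varepsilon=1/2$, then (3.1) diverges, while the loss is bounded. The next result gives the bound with (3.1) capped at one.

**Proposition 1.** *Let $\kappa>1$ and $k<s\le p$. Suppose that $\lambda<1/(kH)$, or that $(k,H)=(1,2)$ and $\lambda<1$. Then every estimator, private or not, satisfies $\sup_{\mathcal P}\mathbb EL(\hat B,B)\ge8/25$.*

The case $(k,H)=(1,2)$ is the one treated in the proof of XZC. The proposition holds because $\mathcal P$ omits the linearity condition below. It therefore says nothing about optimality under that condition.

### 3.2 Algorithm

We recall Algorithm 3 of XZC, writing $\mu$ for its penalty parameter. Obtain the slices, and split the data at random into $T$ batches of nearly equal size. Let $\mathbb E_t$ denote the average over batch $t$. For $X\in\mathbb R^{p\times k}$, put $z=\Pi_R(X^\top x)$ and
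$$\hat G_t(X)=X+2\eta\sum_{h=1}^H\frac{\mathbb E_t(x1_h)\,\mathbb E_t(z1_h)^\top}{\mathbb E_t1_h}-2\eta\mu\,\mathbb E_t(xz^\top)\{\mathbb E_t(zz^\top)-\mathbf I\},$$
where empty slices are omitted. The noise scales are
$$\sigma=2\eta\{7c_xR+\mu(2c_xR+4kc_xR^3)\}\frac Tn,$$
$$\sigma_1=\frac{2\sigma T\sqrt{3ks'\log(2T/\delta)}}{\varepsilon},\qquad \sigma_2=\frac{2\sigma T\sqrt{2ks'\log(2.5T/\delta)}}{\varepsilon}.$$

**Algorithm 1.** Starting from $\hat B^{(0)}$, do the following for $t=0,\dots,T-1$.

1. Compute $Z=\hat G_t(\hat B^{(t)})$.
2. Select a set $S$ of $s'$ rows, one at a time. In each round, add fresh Laplace noise of scale $\sigma_1$ to the norms of the unselected rows of $Z$, and take the largest.
3. Form $\tilde Z$ from $Z_S$ by adding independent $N(0,\sigma_2^2)$ noise to the entries of the selected rows.
4. Obtain $\hat B^{(t+1)}$ by projecting each column of $\tilde Z$ onto the ball of radius $C$.

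The output is $\hat B^{(T)}$. XZC orthonormalize it, which changes neither its span nor its row support.

### 3.3 Upper Bound

**Assumption A.** The conditional mean $\mathbb E(x\mid B^\top x)$ is linear in $B^\top x$. For the true slices, $\lambda\le\lambda_k(K)\le\lambda_1(K)\le\kappa\lambda\le1$, where $\kappa$ is a constant.

**Assumption B.** There are positive constants $c_x,\psi,\lambda_x,p_H$ for which the following hold.

1. We have $\|x\|_\infty\le c_x$, and $\mathbb P(|v^\top x|\ge u)\le2e^{-u^2/\psi^2}$ for all unit vectors $v$ and all $u\ge0$.
2. The eigenvalues of $\Sigma$ lie in $[\lambda_x^{-1},\lambda_x]$, and every true slice has $p_h\ge p_H$.
3. If the slices are estimated, then $Y$ has a bounded density, $m\asymp n^{1/3}$, $\varepsilon\gtrsim n^{-1/3}$, and $1/(n^{2/3}\lambda^2)\le c$ for a sufficiently small constant $c$.

**Assumption C.** Each column of $B$ has at most $s$ nonzero entries.

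**Theorem 1 (Convergence of Algorithm 1).** *Suppose that Assumptions A–C hold, that $p\ge n^\nu$ for a fixed $\nu>0$, and that $\delta\le1/\log n$. Take*
$$\mu=\lambda/c_1,\quad \eta=c_2/\lambda,\quad T=\lceil c_3\log n\rceil,\quad R=2c_4C\sqrt{\log n},\quad s'=\lceil c's\rceil\le p,$$
*with constants $c_4\ge\psi$ and $C\ge\sqrt{2\lambda_x}$. Choose first $c_1$ small enough, then $c_2,c_5$ small enough, and then $c_3,c'$ large enough. Suppose that*
$$L(\hat B^{(0)},B)\le c_5,\qquad \|\hat B^{(0)\top}\Sigma\hat B^{(0)}-\mathbf I\|^2\le c_5,\tag{3.2}$$
*and that $\hat B^{(0)}$ either has at most $s'$ nonzero rows or is independent of the data.*

*Then $\hat B^{(T)}$ has at most $s'$ nonzero rows. For every $C'>0$ there is a constant $C''$ such that, with probability at least $1-n^{-C'}$,*
$$L(\hat B^{(T)},B)\le C''\mathcal R,\qquad \mathcal R=\frac{s\log p\,\log n}{\lambda n}+\frac{s^2\log^2p\,\log^7n\,\log(1/\delta)}{\lambda^2n^2\varepsilon^2}.$$

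XZC have $\lambda^2$ in place of $\lambda$ in the first term. Since $\lambda\le1$, Theorem 1 implies their bound. Two of their three signal strength conditions are not needed.

Our statement spells out some conditions that their statement leaves implicit but their proof uses.

- Their Lemma G.3 requires a sparse, correctly scaled starting point. The loss $L$ does not detect scale, which explains the second inequality in (3.2).
- Step 4 of their proof requires $s'/s$ to be large and the projection to be inactive. It also absorbs $\log T$ into $\log(1/\delta)$.
- They invoke their Lemma 2 on the histogram, whose conditions on the density and on $\varepsilon$ are stronger than ours.

## 4 Conclusion and Discussion

The error bound follows from one contraction of a deterministic map, with sampling and privacy noise entering as additive errors. The privacy guarantee, the initial estimator and the low-dimensional algorithm are separate results of XZC. We neither use nor reprove them.

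We do not claim minimax optimality. The factor $\lambda^{-1}$ in our first term agrees with the non-private rate of Lin et al. (2021). The sharp privacy cost under Assumption A is not determined here.

## Appendix A: Proof of the Slice Estimation

**Lemma A.1.** *With probability at least $1-2e^{-2n^{1/3}}-e^{-m}$, the population quantities evaluated at the estimated slices satisfy*
$$p_h\ge p_H/2,\qquad \lambda/2\le\lambda_k(K)\le\lambda_1(K)\le2\kappa\lambda.\tag{A.1}$$

*Proof.* We use twice that, in any norm, the distance between $a/\|a\|$ and $b/\|b\|$ is at most $2\|a-b\|/\|a\|$.

By (D1), the empirical distribution function is within $n^{-1/3}$ of $F$, except with probability $2e^{-2n^{1/3}}$. Since $\mathbb Ee^{\varepsilon|\xi_j|/4}=2$, Markov's inequality gives
$$\sum_j|\tilde b_j-b_j|\le\sum_j|\xi_j|\le8m/\varepsilon\lesssim n^{2/3},$$
except with probability $e^{-m}$. Hence $|\hat F-F|\lesssim n^{-1/3}$ at the bin edges. Each bin has probability $O(n^{-1/3})$, so the same bound holds everywhere, and both $F(\hat q_h)$ and $F(q_h)$ equal $h/H+O(n^{-1/3})$.

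Each slice therefore changes by a set of probability $O(n^{-1/3})=O(\sqrt c\,\lambda)$. Consequently the unit vector $1_h/\sqrt{p_h}$ moves by $O(c^{1/4}\sqrt\lambda)$ in $L^2$. Write $K=VV^\top$, where $V$ has columns $\mathbb E(\Sigma^{-1/2}x1_h/\sqrt{p_h})$. By Cauchy–Schwarz, each column moves by $O(c^{1/4}\sqrt\lambda)$, and hence so does each singular value of $V$. For small $c$ this gives (A.1). ∎

## Appendix B: Proof of the Lower Bound

*Proof of Proposition 1.* Take an $H\times k$ matrix with orthogonal columns, each of norm $\sqrt H$ and sum zero. Its rows $w_h$ satisfy $\sum_hw_h=0$, $\sum_hw_hw_h^\top=H\mathbf I$ and $\|w_h\|^2\le H$. If $(k,H)=(1,2)$, then $w_h=\pm1$. In either case of the proposition we can choose $a>0$ with $\lambda<a^2<\kappa\lambda$ and $a\|w_h\|_1\le1$ for all $h$.

Let $x=\sqrt{1-t^2}\,\omega+t\zeta$, where $\omega$ is uniform on $\{\pm1\}^p$ and $\zeta\sim N(0,\mathbf I)$ is independent of it. Then $x$ is sub-Gaussian and $\Sigma=\mathbf I$. With $e_j$ the standard basis vectors, define two models by
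$$B_\pm=(e_1,\dots,e_{k-1},\,2e_k\pm e_{k+1}),\qquad \mathbb P_\pm(Y=h\mid x)=\frac{1+a\,w_h^\top\operatorname{sign}(B_\pm^\top x)}H.$$
As $t\downarrow0$, both sign vectors converge almost surely to $(\omega_1,\dots,\omega_k)$. Thus $K\to a^2\operatorname{diag}(\mathbf I_k,0)$, so both models lie in $\mathcal P$ for small $t$. For the same reason, the total variation distance between the laws of the two samples tends to zero.

Since $\|P_{B_+}-P_{B_-}\|^2=32/25$, every $X$ satisfies $L(X,B_+)+L(X,B_-)\ge16/25$. The two risks therefore sum to at least $16/25-o(1)$ as $t\downarrow0$. ∎

## Appendix C: Proof of the Upper Bound

### C.1 Proof of Theorem 1

The claim about the support is immediate from the algorithm. From now on, hidden constants may depend on $C'$. Put
$$\tau=(s\log p\,\log n/n)^{1/2}.$$
Since $L\le2k$, we may assume that $\mathcal R$ is below any fixed positive constant. Then $n$ is large and $\tau/\sqrt\lambda$ is small.

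The quantities $p_h,u_h,M,K$ now refer to the slices that the algorithm uses. We work on the event (A.1). It always holds for fixed slices, and otherwise fails with probability at most $n^{-C'-1}$.

**Step 1: Sampling Error.** Put $\gamma=2\eta\mu=2c_2/c_1$, and define the population step
$$G(X)=X+2\eta MX-\gamma\,\Sigma X(X^\top\Sigma X-\mathbf I).$$

**Lemma C.1.** *Outside an event of probability at most $n^{-C'-1}$, for all $t<T$ and all row sets $J$ with $|J|\le2s'$,*
$$\big\|\{\hat G_t(\hat B^{(t)})-G(\hat B^{(t)})\}_J\big\|\lesssim\tau/\sqrt\lambda.$$

**Step 2: Contraction of the Population Step.** Let $P$ be the projection onto $\operatorname{span}(\Sigma^{1/2}B)$, and let $P^\perp=\mathbf I-P$. Linearity gives $\mathbb E(x\mid B^\top x)=\Sigma B(B^\top\Sigma B)^{-1}B^\top x$. Hence, for any slices,
$$u_h=\mathbb E\{\mathbb E(x\mid B^\top x)1_h\}\in\operatorname{span}(\Sigma B).$$
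Together with (A.1), this shows that $K$ and $P$ have the same range. Define
$$\mathcal A=\{\Sigma^{-1/2}W:\ W\in\mathbb R^{p\times k},\ WW^\top=P+K/\mu\},\qquad d(X)=\min_{A\in\mathcal A}\|X-A\|.$$
Every $A\in\mathcal A$ has the same span as $B$. It therefore has the same row support $S_*$, with $|S_*|\le ks$. Take $c_1\le1/(2\kappa)$ and put $\theta=c_1/2$. By (A.1),
$$(1+\theta)\mathbf I\preceq W^\top W\preceq2\mathbf I.\tag{C.1}$$
Set $\alpha=c_1/(64\lambda_x)$, $r=2\sqrt\alpha/\lambda_x$ and $\rho=\gamma\alpha/4$. Take $c_2$ so small that $\gamma\le\alpha/(81\lambda_x^2)$.

**Lemma C.2.** *If $d(X)\le r$ and $A\in\mathcal A$ is nearest to $X$, then $\|G(X)-A\|\le(1-2\rho)\,d(X)$. Moreover, $d(\hat B^{(0)})\le r$.*

**Step 3: Peeling.** The iterations draw at most $Ts'(p+k)$ Laplace and Gaussian variables. By a union bound, except with probability $n^{-C'-1}$, all of them are bounded in absolute value by some $w\lesssim\sigma_1\log p$. Since $\sigma\lesssim\log^{5/2}n/(\lambda n)$ and $\log(2T/\delta)\lesssim\log(1/\delta)$, we have
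$$\tau^2/\lambda+s'w^2\lesssim\mathcal R.\tag{C.2}$$
Take $c'\ge k(1+\rho^{-2})$, so that $ks/(s'-ks)\le\rho^2$.

**Lemma C.3.** *On this event, in every iteration and for every $A\in\mathcal A$,*
$$\|\tilde Z-A\|\le(1+\rho)\|Z_J-A\|+3\sqrt{ks'}\,w,\qquad\text{where } J=S\cup S_*.$$

**Step 4: Induction.** The three events above hold together with probability at least $1-n^{-C'}$. Write $d_t=d(\hat B^{(t)})$. Suppose that $d_t\le r$, and let $A\in\mathcal A$ be nearest to $\hat B^{(t)}$. Since $A=A_J$ and $|J|\le2s'$, Lemmas C.1 and C.2 give
$$\|Z_J-A\|\le(1-2\rho)d_t+O(\tau/\sqrt\lambda).$$
By (C.1), the columns of $A$ have norm at most $\sqrt{2\lambda_x}\le C$. The projection in the algorithm therefore cannot increase the distance to $A$. Lemma C.3 and (C.2) now yield, for a constant $C_1$,
$$d_{t+1}\le(1-\rho)d_t+C_1\sqrt{\mathcal R}.$$
We may assume that $C_1\sqrt{\mathcal R}\le\rho r$, so $d_t\le r$ for all $t$ by induction. For $c_3\ge1/\rho$, iterating gives
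$$d_T\le r/n+C_1\sqrt{\mathcal R}/\rho\lesssim\sqrt{\mathcal R}.$$

Finally, let $X=\hat B^{(T)}$ and let $A\in\mathcal A$ be nearest to it. We have $\operatorname{rank}X\le k$ and $P_A=P_B$, and (C.1) gives $A^\top A\succeq\lambda_x^{-1}\mathbf I$. Therefore
$$L(X,B)\le2\|(\mathbf I-P_X)P_A\|^2\le2\lambda_x\|(\mathbf I-P_X)A\|^2\le2\lambda_xd_T^2\lesssim\mathcal R.\qquad∎$$

### C.2 Proof of the Lemmas

*Proof of Lemma C.1.* Let $\mathcal V$ be the set of vectors with norm at most $C$ and at most $2s'$ nonzero entries. Let $\mathcal F$ consist of the functions $v^\top x$ and $\Pi_R(v^\top x)$ for $v\in\mathcal V$, together with the indicators $1\{Y\in I\}$. Here $I$ ranges over the fixed slices, or over all intervals if the slices are estimated. We claim that, with the stated probability,
$$|\mathbb E_t(gg')-\mathbb E(gg')|\lesssim\tau\qquad\text{for all } g,g'\in\mathcal F\text{ and } t<T.\tag{$*$}$$

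Form a finite subclass $\mathcal F_0$ by requiring the entries of $v$ to be multiples of $1/(np)$. For estimated slices, also cut the range of $Y$ into $n$ cells of probability $1/n$, and require $I$ to be a union of consecutive cells. Then $\log|\mathcal F_0|\lesssim s\log p$. All members of $\mathcal F_0$ have bounded sub-Gaussian norm, and each batch has size of order $n/\log n$. So (D2) and a union bound give $(*)$ on $\mathcal F_0$.

The probability that some cell contains at least $j$ observations is at most $n/j!$. We may thus also assume that every cell contains $O(\log n)$ observations. Rounding $v$ toward zero changes $v^\top x$ by at most $c_x/n$, and rounding an interval changes its indicator on at most two cells. Each $g\in\mathcal F$ is therefore within $O(\tau)$ of a member of $\mathcal F_0$, in both the population and the batch $L^2$ norms. These norms are $O(1)$ on $\mathcal F_0$, so Cauchy–Schwarz extends $(*)$ to $\mathcal F$.

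By (3.2), the columns of $\hat B^{(0)}$ have norm at most $\sqrt{2\lambda_x}\le C$. If $\hat B^{(0)}$ is independent of the data, condition on it, and add its columns to $\mathcal V$ and their $2k$ functions to $\mathcal F_0$. In either case, the columns of every iterate $X=\hat B^{(t)}$ lie in $\mathcal V$.

For $v\in\mathcal V$ we have $\mathbb P(|v^\top x|>R)\le2n^{-4}$. By Cauchy–Schwarz, clipping thus moves $v^\top x$ by $O(1/n)$ in $L^2$. Now let $v$ be a unit vector supported on $J$. By $(*)$, the five averages
$$\mathbb E_t1_h,\quad \mathbb E_t(v^\top x\,1_h),\quad \mathbb E_t(z1_h),\quad \mathbb E_t(v^\top x\,z^\top),\quad \mathbb E_t(zz^\top)$$
are within $O(\tau)$ of
$$p_h,\quad v^\top u_h,\quad X^\top u_h,\quad v^\top\Sigma X,\quad X^\top\Sigma X.$$
By (A.1), $p_h\gtrsim1$ and $\|u_h\|^2\le\|M\|_{op}\lesssim\lambda$. Since $\tau/\sqrt\lambda$ is small,
$$\|v^\top\{\hat G_t(X)-G(X)\}\|\lesssim\eta\sqrt\lambda\,\tau+\gamma\tau\lesssim\tau/\sqrt\lambda.$$
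Taking the supremum over $v$ bounds the operator norm of the rows in $J$. The Frobenius norm is at most $\sqrt k$ times larger. ∎

If the sample mean $\bar x$ is subtracted from the data first, the proof still applies. Indeed, $(*)$ gives $|v^\top\bar x|\lesssim\tau$ on $\mathcal V$, so the five averages change by $O(\tau)$.

*Proof of Lemma C.2.* For any $X$, put
$$U=\Sigma^{1/2}X,\qquad E=UU^\top-P-K/\mu,\qquad f(X)=\tfrac14\|E-P^\perp\|^2.$$
Then $\nabla f(X)=\Sigma^{1/2}(E-P^\perp)U$, and $G(X)=X-\gamma\nabla f(X)$.

*Quadratic growth.* We first show that
$$d(X)^2\le2\lambda_x\|E\|^2.\tag{C.3}$$
By the polar decomposition, we can choose $W$ with $WW^\top=P+K/\mu$ such that $U^\top W$ is symmetric and positive semidefinite. Put $D=U-W$ and $N=U+W$. Then $2E=DN^\top+ND^\top$, the matrix $D^\top N$ is symmetric, and $N^\top N\succeq W^\top W\succeq\mathbf I$. Hence
$$4\|E\|^2=2\|DN^\top\|^2+2\operatorname{Tr}\{(D^\top N)^2\}\ge2\|D\|^2\ge2d(X)^2/\lambda_x,$$
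which is (C.3).

By (C.1) and (D3), $WW^\top$ is a best rank-$k$ approximation of $WW^\top+(1+\theta)P^\perp$. Comparing it with $UU^\top$ gives $\|E-(1+\theta)P^\perp\|\ge\|(1+\theta)P^\perp\|$, that is,
$$2\langle E,P^\perp\rangle\le\|E\|^2/(1+\theta).$$
So for every $X$ and every $A\in\mathcal A$,
$$f(X)-f(A)=\tfrac14\{\|E\|^2-2\langle E,P^\perp\rangle\}\ge\frac\theta8\|E\|^2\ge2\alpha\,d(X)^2.\tag{C.4}$$

*Contraction.* Now let $A$ be nearest to $X$, with $d=d(X)\le r$. Redefine $W=\Sigma^{1/2}A$ and $D=U-W$, so that $\|D\|\le\sqrt{\lambda_x}\,d\le1/4$. The polynomial $\phi(t)=f(A+t(X-A))-f(A)$ vanishes at $0$, and by (C.4) it is nonnegative on $\mathbb R$. Therefore
$$\phi(t)=a_2t^2+a_3t^3+a_4t^4,\qquad a_4=\tfrac14\|DD^\top\|^2\le\tfrac14\lambda_x^2d^4\le\alpha d^2.$$
Every polynomial of this form satisfies $\phi'(1)=\phi(1)+\phi(2)/4-a_4$. Since $\phi(1)\ge2\alpha d^2$ and $\phi(2)\ge0$,
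$$\langle\nabla f(X),X-A\rangle=\phi'(1)\ge\alpha d^2.$$
Next, $U$ and $W$ have operator norm at most $2$, while $E=UD^\top+DW^\top$ and $P^\perp U=P^\perp D$. Thus $\|\nabla f(X)\|\le9\sqrt{\lambda_x}\,\|D\|\le9\lambda_xd$. Expanding the square gives
$$\|G(X)-A\|^2\le(1-2\gamma\alpha+81\gamma^2\lambda_x^2)d^2\le(1-\gamma\alpha)d^2\le(1-2\rho)^2d^2.$$

*Initial value.* For $X=\hat B^{(0)}$, use the identities
$$\|UU^\top-P\|^2=\|U^\top U-\mathbf I\|^2+2\|P^\perp U\|^2,\qquad P^\perp U=P^\perp\Sigma^{1/2}(P_X-P_B)X.$$
By (3.2) with $c_5\le1$, we have $\|X\|_{op}^2\le2\lambda_x$, and so $\|UU^\top-P\|^2\le5\lambda_x^2c_5$. Also $\|K/\mu\|\le2\sqrt k\,\kappa c_1$. Now (C.3) gives
$$d(X)\le\sqrt{2\lambda_x}\,\big(\lambda_x\sqrt{5c_5}+2\sqrt k\,\kappa c_1\big).$$
This is at most $r=\sqrt{c_1}/(4\lambda_x^{3/2})$ once $c_1$ and $c_5/c_1$ are small enough. ∎

*Proof of Lemma C.3.* Write
$$\tilde Z-A=(\tilde Z-Z_S)+(Z_J-A)-Z_{S_*\setminus S}.$$
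The first term has norm at most $\sqrt{ks'}\,w$. The matrix $A$ vanishes on at least $s'-ks$ selected rows, so one of them, say row $i$, satisfies $\|Z_i\|\le\|Z_J-A\|/\sqrt{s'-ks}$. Every unselected row $j$ was available when $i$ was chosen, so $\|Z_j\|\le\|Z_i\|+2w$. The third term has at most $ks$ nonzero rows, and hence has norm at most $\rho\|Z_J-A\|+2\sqrt{ks}\,w$. ∎

## Appendix D: Technical Lemmas

**(D1) Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical distribution function $F_n$ of $n$ independent draws from $F$ satisfies $\mathbb P(\sup|F_n-F|>u)\le2e^{-2nu^2}$ for all $u>0$.

**(D2) Bernstein's inequality** (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Let $g,g'$ have sub-Gaussian norm at most $b$, and let $u>0$. With probability at least $1-2e^{-u}$, the average of $N$ independent copies of $gg'$ is within $C_0b^2(\sqrt{u/N}+u/N)$ of its mean. Here $C_0$ is an absolute constant.

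**(D3) Eckart–Young theorem** (Eckart and Young, 1936). Keeping the $k$ leading terms of a singular value decomposition gives a nearest matrix of rank at most $k$ in Frobenius norm.
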